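# Inconsistent Reads and Speedup Bounds in Parallel Primal-Dual Methods for Minimum Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas and Castañon proved that the primal-dual method for a feasible minimum cost flow problem with integer data can be run asynchronously, provided that each iteration uses a consistent copy of the flows and prices. We remove the consistency requirement. With a local test added to the shortest path search, every variable may be read at a different time. The method still terminates at an optimum, provided that results are merged one at a time and old values eventually go out of use. Combined with supply scaling, it makes polynomially many augmentations.

We also bound the parallel time of the scaled method for nondegenerate costs. The start nodes are taken in suitably sized random blocks, the first search from each node uses consistent data, and an iteration lasts at most one time unit. Then $m$ processors need expected time $K/m+O(\sqrt{TL\log n}+L\log n)$. Here $n$ is the number of nodes of the problem in uncapacitated form, $L$ is the number of scaling phases, $K$ is the number of serial iterations, and $T$ is at most the expected number of serial price rises. For assignment problems, this bound is best possible for the method up to logarithmic factors.

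**Keywords:** Network programming, primal-dual, asynchronous computation, inconsistent reads, backwards analysis

## 1. Introduction

Let $(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes and no loops. For a vector $f$ of arc flows, let $y_i(f)$ be the flow out of node $i$ minus the flow into it. We study the problem

$$\text{minimize}\quad \sum_{(i,j)\in\mathcal A}a_{ij}f_{ij} \tag{LNF}$$

subject to

$$y_i(f)=s_i,\qquad i\in\mathcal N, \tag{1}$$

$$b_{ij}\le f_{ij}\le c_{ij},\qquad (i,j)\in\mathcal A. \tag{2}$$

The data are integers, except that $c_{ij}=\infty$ is allowed. The problem is assumed feasible throughout.

The primal-dual method of Ford and Fulkerson [11] repeatedly finds a shortest path from a node with excess supply to a node with unmet demand, raises some node prices, and sends flow along the path. Balas et al. [3] showed that in the assignment problem several such searches can run simultaneously, their prices being combined by a componentwise maximum. Bertsekas and Castañon extended this rule to asynchronous computation, for assignment in [4] and for (LNF) in [5]. The main theorem of [5] states that complementary slackness is preserved and that the method terminates at an optimum.

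That theorem is the closest earlier result, and it has two limitations. The data used by a search may be old, but they must all date from one moment, so the implementations in [5] exclude writers while the entire state is copied. Also, the theorem gives no bound on the number of discarded searches, and the evidence for speedup is experimental. We strengthen it as follows.

1. **Inconsistent reads.** The original method can return a nonoptimal flow if variables are read at different times. A local test restores validity (Propositions 2 and 3). A search then needs no read lock and fetches only the data that it visits. Its prices may be merged even when its path is rejected.

2. **A polynomial bound.** Supply scaling can be added without cancelling searches between phases. On the uncapacitated form of the problem there are then at most $nL$ augmentations, where $L$ is the number of bits of the largest supply (Proposition 4).

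3. **Speedup.** For nondegenerate costs, a random block schedule with consistent first searches achieves the time bound in the abstract, even if an adversary orders the merges within each block (Proposition 5). If all searches use consistent data and no serial iteration, in any order, raises more than $B\ge1$ prices, then $n$ processors need expected time $LB\,n^{o(1)}$ (Proposition 7). For $L=1$ both bounds are nearly attained (Proposition 8).

For example, take a nondegenerate assignment problem with $K$ persons, on which the serial method in random order scans $\mu$ nodes per search on average. Measured in iterations, the speedup is $(1-o(1))m$ whenever $m=o(\sqrt{K/(\mu\log K)})$. The reason is a symmetry (Lemma 4): an augmentation from $z$ invalidates a search from $i$ exactly when the serial method, treating $i$ right after $z$, raises the price of $z$. We know of no earlier bound of this kind for the methods of [3, 4, 5].

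Componentwise delays are known to be tolerated by the $\epsilon$-relaxation method [6], which makes single node changes and maintains only approximate complementary slackness. They also arise in Garg's lattice approach to market clearing prices [13]. Our Lemma 1 is related to the monotonicity theorems for equilibrium prices in [12]. The scaling idea is due to Edmonds and Karp [10]. The probabilistic arguments use backwards analysis [16] and growing prefixes of a random order, as in [7]. Alistarh et al. [2] bound wasted work under adversarial schedulers for incremental algorithms in which a task depends on the $l$th task with probability $O(1/l)$. Our Proposition 5 needs no such hypothesis.

These results concern the primal-dual method itself. They do not improve the worst-case work and depth of parallel interior point methods [8], and they are complementary to parallelizing each individual search [14].

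Section 2 presents the algorithm and Section 3 establishes its validity. Section 4 adds scaling, and Section 5 contains the upper and lower bounds on parallel time.

## 2. The primal-dual method with inconsistent reads

A flow satisfying (2) is *capacity-feasible*. The *surplus* of node $i$ is $g_i=s_i-y_i(f)$, and $i$ is a *deficit node* if $g_i<0$. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

An arc $(i,j)$ may be traversed from $i$ to $j$ at cost $a_{ij}$, or from $j$ to $i$ at cost $-a_{ij}$. The first orientation is *residual* for $f$ if $f_{ij}<c_{ij}$, and the second if $f_{ij}>b_{ij}$. We write $e:u\to v$ for an oriented arc and $a_e$ for its cost. Under a price vector $p$ its *reduced cost* is $a_e+p_v-p_u$, and it is *tight* if this number is zero.

A pair $(f,p)$ satisfies *complementary slackness* (CS) if $f$ is capacity-feasible and

$$p_u\le a_e+p_v\quad\text{for every residual arc } e:u\to v. \tag{3}$$

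All paths are simple. A path or cycle is *unblocked* if its arcs are residual. Under CS, the cost $C(P)$ of an unblocked path $P$ from $i$ to $j$ satisfies

$$C(P)\ge p_i-p_j, \tag{4}$$

with equality exactly when all its arcs are tight. An unblocked path is *augmenting* if $g_i>0>g_j$. An *augmentation* sends along it the largest amount that preserves (2) and leaves $g_i\ge0\ge g_j$.

We use the following standard facts [1].

**PROPOSITION 1.**

*(a) If $(f,p)$ satisfies CS and (1), then $f$ is optimal.*

*(b) Changing the flows of tight arcs within their bounds preserves CS.*

*(c) If $f$ and $f'$ are capacity-feasible, then $f'-f$ is a sum of positive flows along simple cycles and paths. Each of these is unblocked for $f$, and its reverse is unblocked for $f'$. Each path leads from a node $u$ with $y_u(f')>y_u(f)$ to a node $v$ with $y_v(f')<y_v(f)$.*

The method of [5] cannot simply be given inconsistent data, even if those data satisfy CS.

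**Example.** Nodes $1,2,3,4$ have supplies $1,2,-1,-2$. The arcs $(1,2),(2,3),(1,4),(2,4)$ have costs $0,0,1,2$, upper bounds $1,1,1,2$, and lower bounds zero. Start with zero flows and prices, and augment along $(1,2,3)$.

Suppose that another processor reads $f_{12}=0$ before this augmentation and $f_{23}=1$ after it. Its copy satisfies CS, and its search from node 2 finds the path $(2,4)$. This path is augmenting for the true flow, so it is accepted, and the method stops at cost 4. But the feasible flow $f_{14}=f_{23}=f_{24}=1$, $f_{12}=0$ has cost 3.

To prevent this failure, we store with each node its *delivered supply*

$$x_u=\min\{s_u,\ y_u(f)\}. \tag{5}$$

Thus $x_u\le y_u(f)$, with strict inequality exactly at the deficit nodes. An augmentation increases $x$ at its first node and leaves the other entries unchanged.

A *view* is a triple $(\hat f,\hat x,\hat p)$ with $\hat f$ capacity-feasible. No relation among its components is assumed. A node $u$ is a *stop node* of the view if

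$$y_u(\hat f)>\hat x_u,$$

or if some arc leaving $u$ is residual for $\hat f$ and has negative reduced cost under $\hat p$. In the example, node 2 is a stop node.

**Guarded search from node $i$**

> Run Dijkstra's method from $i$ on the arcs residual for $\hat f$, with the reduced costs under $\hat p$ as lengths. Halt when a stop node $j$ is selected, without scanning it. Let $d_u$ be the labels at that moment. Return the tree path $\bar P$ from $i$ to $j$ and the vector
> $$q_u=\hat p_u+\max\{0,\ d_j-d_u\}.$$
> If no stop node is reached, return $q=\hat p$ and no path.

Only arcs of nonnegative length are used. If $u$ is scanned, then $d_v\le d_u+a_e+\hat p_v-\hat p_u$ for each residual arc $e:u\to v$, with equality on tree arcs. This gives two properties.

**(G1)** We have $q\ge\hat p$. If $q_u>\hat p_u$, then $y_u(\hat f)\le\hat x_u$, and $q_u\le a_e+q_v$ for every $e:u\to v$ residual for $\hat f$.

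**(G2)** The arcs of $\bar P$ are residual for $\hat f$ and tight under $q$. Every node with $q_u>\hat p_u$ is reached from $i$ by a path of such arcs.

Let $(f(k),x(k),p(k))$ be the shared state just before the $k$th merge. Initially, $f(1)$ is integer and $(f(1),p(1))$ satisfies CS. We assume that for each $k$ there is an index $\tau_k\in[1,k]$ such that:

- each entry of the $k$th view equals the corresponding shared entry at some time in $[\tau_k,k]$, where *the time may differ from entry to entry*;
- the start node of the $k$th search had positive surplus at some time in $[\tau_k,k]$.

The view is *consistent* if one time serves for all entries, and *current* if time $k$ does.

**$k$th iteration of the asynchronous method**

> Obtain $q$ and $\bar P$ from a guarded search. If $\bar P$ is augmenting for $f(k)$, the iteration is *compatible*. In that case, augment along $\bar P$, update $x$, and set $p(k+1)=p(k)\vee q$. Otherwise keep $f$ and $x$, and set $p(k+1)$ to either $p(k)\vee q$ or $p(k)$. Terminate when no node has positive surplus.

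The *discarding version* always takes $p(k+1)=p(k)$ in an incompatible iteration. In a consistent view satisfying CS, the stop nodes are the deficit nodes. With such views, the discarding version is the method of [5].

In shared memory, a processor fetches an entry when its search first needs it, and keeps that value for the rest of the search. Merges exclude one another, but they need not exclude readers, as long as a read returns either the old or the new value of its entry.

## 3. Validity of the method

The main step is a comparison of two flows across a cut. It does not depend on how $\hat f$ was obtained.

**LEMMA 1.** *Let $(f,p)$ satisfy CS, and let $x$ be given by (5). Let $q$ satisfy (G1) for a view with $\hat x\le x$ and $\hat p\le p$. Then:*

*(a) $q_j\le p_j$ at every deficit node $j$ of $f$.*

*(b) $f$ and $\hat f$ agree on every arc with exactly one end in $\{u\mid q_u>p_u\}$.*

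*(c) $(f,p\vee q)$ satisfies CS.*

*Proof.* Put $h=q-p$. Fix $\theta>0$, and let $Z=\{u\mid h_u\ge\theta\}$. Every $u\in Z$ has $q_u>\hat p_u$, so (G1) applies to it.

Consider an oriented arc $e:u\to v$ with $u\in Z$ and $v\notin Z$. We claim that $\hat f$ sends at least as much as $f$ in the direction of $e$. Otherwise $e$ is residual for $\hat f$, and its reverse is residual for $f$. Then (G1) and (3) give

$$q_u-q_v\le a_e\le p_u-p_v,$$

so $h_u\le h_v$, a contradiction. Summing over the cut, we obtain the first inequality in

$$\sum_{u\in Z}y_u(f)\le\sum_{u\in Z}y_u(\hat f)\le\sum_{u\in Z}\hat x_u\le\sum_{u\in Z}x_u\le\sum_{u\in Z}y_u(f).$$

Equality must hold throughout. Hence $x_u=y_u(f)$ on $Z$, and $f=\hat f$ on every arc of the cut. Taking $\theta$ sufficiently small proves (a) and (b).

For (c), put $p'=p\vee q$, and let $e:u\to v$ be residual for $f$. There are three cases.

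1. If $h_u\le0$, then $p'_u=p_u\le a_e+p_v\le a_e+p'_v$.
2. If $0<h_u\le h_v$, then $p'_u=p_u+h_u\le a_e+p_v+h_v=a_e+p'_v$.
3. If $h_u>\max\{0,h_v\}$, then $e$ crosses the cut for $\theta=h_u$, so it is also residual for $\hat f$. By (G1), $p'_u=q_u\le a_e+q_v\le a_e+p'_v$. □

The only facts we need about the history of the algorithm are the following, which are immediate from its definition.

**(M)** The vectors $x(k)$ and $p(k)$ are nondecreasing in $k$, and the set of deficit nodes never gains a member.

**PROPOSITION 2.** *For every $k$, the pair $(f(k),p(k))$ satisfies CS, and $p_j(k)=p_j(1)$ at each deficit node $j$. The path of a compatible iteration $k$ is tight under $p(k+1)$.*

*Proof.* We use induction on $k$. By (M), the $k$th view satisfies $\hat x\le x(k)$ and $p(1)\le\hat p\le p(k)$. Put $p'=p(k)\vee q$. By Lemma 1, $(f(k),p')$ satisfies CS, and $p'$ agrees with $p(1)$ at the deficit nodes. This settles the incompatible case.

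In the compatible case, $\bar P$ leads from $i$ to a deficit node $j$. Since

$$p_j(1)\le\hat p_j\le q_j\le p'_j=p_j(1),$$

we have $q_j=p'_j$. By (G2),

$$C(\bar P)=q_i-q_j\le p'_i-p'_j.$$

By (4), every arc of $\bar P$ is tight under $p'$. Proposition 1(b) completes the induction. □

For termination we impose the same condition on the delays as in [5].

**PROPOSITION 3.** *If $\tau_k\to\infty$, the algorithm terminates with an optimal flow. In the discarding version, if $k-\tau_k\le D$ for all $k$, then any $D+1$ consecutive iterations include a compatible one.*

*Proof.* Apply Proposition 1(c) to $f(k)$ and a feasible flow. It shows that an augmenting path starts at each node of positive surplus. Hence an iteration from such a node with a current view is compatible. This proves the second assertion, because $D$ discarded iterations leave the state unchanged.

Each augmentation reduces the total positive surplus by a positive integer, so there are finitely many. Suppose that the algorithm does not terminate. Then $f$ and $x$ are eventually constant. Since $\tau_k\to\infty$, the start node $i$ of every sufficiently late iteration has positive surplus in this final flow.

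Let $\bar a=\max|a_{uv}|$. Apply Lemma 1 and (4) to an augmenting path from $i$ to obtain $q_i\le\max_l p_l(1)+n\bar a$. By (G2), every price raised by the search is at most $\max_l p_l(1)+2n\bar a$.

A raised price also differs by an integer from the price read at the stop node. By induction, all prices therefore lie in $\bigcup_l(p_l(1)+\mathbb Z)$. Being nondecreasing and bounded, they change only finitely often. All sufficiently late views are then current, which gives another compatible iteration, a contradiction.

At termination the surpluses are nonpositive and sum to zero. Thus (1) holds, and the flow is optimal by Propositions 1(a) and 2. □

## 4. Combination with supply scaling

Without scaling, even the serial method can make exponentially many augmentations [18]. We arrange the scaling of [10] so that (M) is preserved.

A problem is in *uncapacitated form* if $b_{ij}=0$, $c_{ij}=\infty$, and $a_{ij}\ge0$ for all arcs. A problem with finite bounds can be put in this form by a standard transformation. First shift the lower bounds to zero. Then replace each arc $(i,j)$ by a new node $w$ of supply $-c_{ij}$ and by arcs $(i,w)$ and $(j,w)$ of costs $\max\{a_{ij},0\}$ and $\max\{-a_{ij},0\}$, and add $c_{ij}$ to $s_j$.

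From now on the problem is in uncapacitated form, $n$ counts the nodes of that form, and $f(1)=0$, $p(1)=0$. Excluding the trivial case $s=0$, put

$$L=1+\lfloor\log_2\max_i s_i\rfloor.$$

**Scaled asynchronous method**

> For $\Delta=2^{L-1},\ldots,2,1$, run a *phase* of the asynchronous method, with $g$ and $x$ defined from the supplies $s_i^\Delta=\Delta\lfloor s_i/\Delta\rfloor$. When no positive surplus remains, pass at once to the next phase, keeping $f$ and $p$. Searches in progress may continue, and a view may mix entries from different phases.

**PROPOSITION 4.** *Propositions 2 and 3 hold for the scaled method. In each phase, every node that starts with positive surplus is the origin of exactly one augmentation, of size $\Delta$, and there are no other augmentations. Hence there are at most $nL$ augmentations. If $k-\tau_k\le D$ for all $k$, the discarding version makes at most $(D+1)nL$ iterations.*

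*Proof.* A change of phase can only increase the supplies. It therefore preserves (M), and the proof of Proposition 2 applies.

Let $f'$ be feasible for the original supplies. If $y_i(f)<s_i^\Delta$, then $y_i(f)<y_i(f')$. Proposition 1(c) gives an unblocked path from $i$ to a node $j$ with $y_j(f)>s_j\ge s_j^\Delta$. So augmenting paths exist in every phase. Since the last phase uses the original supplies, the proof of Proposition 3 applies as well.

By induction, all flows and surpluses in a phase are multiples of $\Delta$. The surpluses at the start of the first phase are at most $\Delta$, by the choice of $L$. The same holds in later phases, because $s_i^\Delta-s_i^{2\Delta}\in\{0,\Delta\}$. Each augmentation thus carries exactly $\Delta$ and removes the surplus of its origin. The counts follow. □

## 5. Speedup results

In this section we consider the discarding version of the scaled method, under the following nondegeneracy assumption.

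**(ND)** Distinct paths starting at the same node have distinct costs. Here arcs may be traversed in either direction, and the path with no arcs is included.

To enforce (ND), one can add $4^{-l}$ to the cost of the $l$th arc and then multiply all costs by $4^{|\mathcal A|}$. The additions separate distinct paths because $2\sum_{t>l}4^{-t}<4^{-l}$. They change the cost of a path or simple cycle by less than $1/3$, so an optimum of the perturbed problem is optimal for the original one. This lengthens the costs by $2|\mathcal A|$ bits, and the quantities below then refer to the perturbed problem.

We first show that the state does not depend on the order of the augmentations. For assignment markets, least prices and their interpretation as marginal values are classical [9, 15], as is the monotonicity of marginal values [17]. We prove the versions needed here.

**LEMMA 2.** *If two runs are in the same phase and have the same vector $x$, then they have the same flow.*

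*Proof.* Let the pairs be $(f,p)$ and $(f',p')$. In each pair the prices are nonnegative and vanish at the deficit nodes. Decompose $f'-f$ as in Proposition 1(c).

By CS, a cycle of the decomposition and its reverse both have nonnegative cost, so the cycle has cost zero. For a path $P$ from $u$ to $v$, we have $y_u(f')>x_u$ and $y_v(f)>x_v$. Hence $p'_u=p_v=0$, and (4) gives $C(P)\ge0$ and $-C(P)\ge0$.

Assumption (ND) excludes a nontrivial path of cost zero. It also excludes a cycle of cost zero, which would give two paths of equal cost between two of its nodes. So $f=f'$. □

**LEMMA 3.** *Whatever views are used, $p(k)$ is the least nonnegative vector that satisfies CS with $f(k)$.*

*Proof.* This is clear for $k=1$. Assume it for $k$, and let iteration $k$ be compatible, with path $\bar P$ from $i$ to $j$. Let $\pi\ge0$ satisfy CS with $f(k+1)$. Condition (3) is preserved by $\wedge$, so we may assume $\pi\le p(k+1)$. We show that equality holds.

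For a node $l$ of $\bar P$, let $\bar P_l$ be the part from $l$ to $j$. Its reverse is unblocked for $f(k+1)$. By (4) and Proposition 2,

$$\pi_l\ge C(\bar P_l)+\pi_j\ge C(\bar P_l)=p_l(k+1).$$

Thus $\pi=p(k+1)$ on $\bar P$, and $\bar P$ is tight under $\pi$. It follows that $(f(k),\pi)$ satisfies CS. By the induction hypothesis, $\pi\ge p(k)\ge\hat p$.

Let $Z=\{u\mid q_u>\pi_u\}$. We have $i\notin Z$. If $Z$ is nonempty, (G2) gives an arc $e:u\to v$ entering $Z$ that is residual for $\hat f$ and tight under $q$. By Lemma 1(b) applied to $(f(k),\pi)$, this arc is residual for $f(k)$. Then

$$q_u\le\pi_u\le a_e+\pi_v<a_e+q_v=q_u,$$

which is impossible. Hence $\pi\ge p(k)\vee q=p(k+1)$. □

Each phase ends with $x=s^\Delta$. By Lemma 2, the set $I$ of nodes that have positive surplus at the start of a given phase is the same in all runs. Call a node of $I$ *served* once its augmentation has been made. By Lemmas 2 and 3, the flow and prices depend only on the phase and on the served set $X\subseteq I$. Denote them by $(f^X,p^X)$.

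We write $X+i$ and $X-i$ for adding and removing an element, and define

$$\phi_i(X)=p_i^{X+i},\qquad i\in I\setminus X.$$

The *serial method* is the special case in which all views are current. It can serve $I$ in any order.

**LEMMA 4.** *Let $X\subseteq Y\subseteq I-i$. Then:*

*(a) $\phi_i(X)\le\phi_i(Y)$.*

*(b) A search from $i$ that uses the state at $X$ is compatible at $Y$ if and only if $\phi_i(X)=\phi_i(Y)$.*

*(c) For every $z\in Y$,*

$$\phi_i(Y)-\phi_i(Y-z)=p_z^{Y+i}-p_z^Y. \tag{6}$$

*Proof.* (a) Some serial run passes through $X+i$ and later through $Y+i$, and prices never fall.

(b) By Proposition 2, the path of any iteration from $i$ that is compatible at $Y$ has cost $\phi_i(Y)$. In particular, the paths found from the states at $X$ and at $Y$ have costs $\phi_i(X)$ and $\phi_i(Y)$. So compatibility implies equality. Conversely, if the costs are equal, the two paths coincide by (ND).

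(c) Let $F(X)$ be the cost of $f^X$ divided by $\Delta$. Then $\phi_i(X)=F(X+i)-F(X)$. Also, $p_z^{Y+i}=\phi_z(Y+i-z)$ and $p_z^Y=\phi_z(Y-z)$. Both sides of (6) therefore equal

$$F(Y+i)-F(Y)-F(Y+i-z)+F(Y-z).\qquad\square$$

Our benchmark is the serial method with a uniformly random order in each phase. Let $K\le nL$ be its number of iterations. In each iteration, count the nodes that were served earlier in the same phase and whose prices rise. Let $T$ be the expected total of these counts. A search scans every node whose price it raises, so $T$ is at most the expected number of serial node scans.

The parallel method uses $m$ processors as follows.

**Block schedule**

> In each phase, order $I$ uniformly at random and cut the sequence into blocks. A block opens when all earlier nodes have been served. A free processor takes an untried node of the open block. If there is none, it retries an unserved node of the block on which no processor is working. It waits only if neither kind of node exists.
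>
> The first iteration for a node uses a consistent view no older than the opening of its block. A retry may read each entry at any moment during that retry.

We assume that each iteration, including its merge, lasts at most $\omega$. No separate charge is made for scheduling or memory contention. Subject to this bound, the durations and the order of the merges are arbitrary, and may depend on all the random choices.

To place the cuts, fix a real $R\ge1$ and put $N=|I|$. We cut at positions $0$ and $N$. For $1\le t<N$, we cut after the $t$th node with probability

$$\rho_t=\min\{1,(R+1)/t\},$$

independently of the other cuts and of the order. Put $\rho_0=1$ and $\lambda=1+\ln n$.

**PROPOSITION 5.** *Assume (ND), and use the block schedule with these cuts. Let $\Theta\le\omega K$ be the total duration of all first iterations. The expected running time is at most*

$$\frac{E[\Theta]}{m}+\omega\left((R+1)L\lambda+\frac{4T}{R}\right). \tag{7}$$

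*For $R=\max\{1,2\sqrt{T/(L\lambda)}\}$, it is therefore at most*

$$\omega\left(\frac Km+4\sqrt{TL\lambda}+2L\lambda\right). \tag{8}$$

*Suppose in addition that first iterations use the state at the opening of their block, and that the duration of an iteration with a consistent view is determined by its start node and its view. Then $E[\Theta]\le(1+1/R)S$, where $S$ is the expected running time of the serial method.*

*Proof.* We work within one phase, with order $i_1,\ldots,i_N$, and sum over phases at the end.

*Block lengths.* The expected number of blocks is

$$\sum_{t=0}^{N-1}\rho_t\le2+(R+1)\ln n\le(R+1)\lambda. \tag{9}$$

Let $\gamma_t$ be the expected distance from position $t$ to the first cut after it. Then $\gamma_{N-1}=1$, and $\gamma_t=1+(1-\rho_{t+1})\gamma_{t+1}$ for $t<N-1$. For $t\le R$ we get $\gamma_t=1$. For $t>R$ we have $1-\rho_{t+1}=(t-R)/(t+1)$, and backward induction gives $\gamma_t\le t/R$. In both cases,

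$$\rho_t\gamma_t\le1+1/R. \tag{10}$$

A position $l$ can be uncut only if $l>R+1$. Every earlier position is cut with probability at least $\rho_l$. Given that $l$ is uncut, the block containing it therefore has expected length at most

$$1/\rho_l+\gamma_l\le2l/R. \tag{11}$$

*Conflicts.* For $1\le l<N$, choose uniformly a set $Y\subset I$ of size $l$, a node $z\in Y$, and a node $i\in I\setminus Y$. Put

$$\beta_l=\Pr\{\phi_i(Y-z)<\phi_i(Y)\}.$$

By (6), $l\beta_l$ is the expected number of served nodes whose prices rise in serial iteration $l+1$. Hence

$$\sum_{\text{phases}}\ \sum_l l\beta_l=T. \tag{12}$$

Consider the block between consecutive cuts $t<t'$. Call a member $i$ *exposed* if

$$\phi_i(\{i_1,\ldots,i_t\})<\phi_i(\{i_1,\ldots,i_{t'}\}-i).$$

This depends only on the order and the cuts. From the opening of the block until $i$ is served, the served set lies between the two displayed sets. By Lemma 4(a) and (b), the first iteration of an unexposed node is compatible, whatever the timing.

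Fix the cuts and the position of $i$. Add the other members of the block to $\{i_1,\ldots,i_t\}$ one at a time, in their random order. The step that produces a set of size $l$ increases $\phi_i$ with probability $\beta_l$. So the expected number of exposed nodes in the block is at most

$$(t'-t)\sum_{t<l<t'}\beta_l.$$

Averaging over the cuts and using (11) and (12), we obtain for all phases together

$$E[\text{number of exposed nodes}]\le2T/R. \tag{13}$$

*Time.* Let $\Theta'$ be the total duration of the first iterations of one block. Until the last of them starts, all processors are busy with first iterations. They therefore all end within time $\Theta'/m+\omega$, after which only exposed nodes remain.

While the block is unfinished, each further interval of length $2\omega$ contains an augmentation. Otherwise the state is constant on that interval. An iteration in progress ends in its first half, and a retry starts at once. This retry has a current view, ends within the interval, and is compatible, a contradiction.

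Thus a block takes time at most $\Theta'/m+\omega$, plus $2\omega$ for each exposed node. Together with (9) and (13), this proves (7). Substitution gives (8).

For the last assertion, let $\sigma_t$ be the expected duration of serial iteration $t+1$ of the phase. In a block that starts at cut $t$, each first iteration also has expected duration $\sigma_t$. The phase thus contributes $\sum_t\rho_t\gamma_t\sigma_t$ to $E[\Theta]$, and (10) applies. □

The choice of $R$ in (8) requires an estimate of $T$. A synchronous variant needs no parameter. In each *round*, search from the first $m$ unserved nodes of the random order (or from all of them, if fewer remain), using the state at the start of the round. Merge the results in that order, and end the round at the first incompatible one.

**PROPOSITION 6.** *Under (ND), the expected number of rounds is at most $K/m+3\sqrt{TL\lambda}+2L\lambda$.*

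*Proof.* Draw cuts as above, for the analysis only. At the start of a round, consider the block containing the first unserved node. The round either serves $m$ nodes, or completes this block, or stops at an incompatible node of this block. In the last case that node is exposed, by Lemma 4, and it is served in the next round.

By (9) and (13), the expected number of rounds is at most $K/m+(R+1)L\lambda+2T/R$. Take $R$ as in (8). □

The random order is needed. Give nodes $1,\ldots,K$ unit supplies, and take two sinks with demands $1$ and $K-1$. Join node $i$ to them at costs $0$ and $i$, respectively, and perturb the costs. The only served node that a search can scan is the one currently supplying the first sink, so $T\le K$. In the order $1,\ldots,K$, however, each node takes over the first sink and invalidates all other searches of its round. Then $K$ rounds are needed for every $m$.

Proposition 5 assumes nothing about individual searches. If each of them raises few prices, many more processors can be used.

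**PROPOSITION 7.** *Assume (ND). Let $B\ge1$ be an integer such that no serial iteration, in any order, raises the prices of more than $B$ served nodes. For $m\ge2$, put*

$$r=\lceil2\sqrt{\log_2m}\,\rceil,\qquad R=B2^r.$$

*Use the block schedule, giving the block that starts at position $t$ length $\min\{m,\ 1+\lfloor t/R\rfloor,\ N-t\}$. Let every iteration use a consistent view taken during that iteration. Then the expected running time is at most*

$$(r+2)\,\omega\left(\frac Km+L+LR\,(1+\lceil\log_2m\rceil)\right).$$

*For $m=n$, this is $\omega LB\,2^{O(\sqrt{\log n})}$.*

*Proof.* In a phase, at most $R$ blocks start at positions $t<R$, at most $N/m$ blocks have length $m$, and one block is last. Every other block has $R\le t<mR$ and multiplies $t$ by at least $1+1/R$. Since $(1+1/R)^R\ge2$, there are at most $R\lceil\log_2m\rceil$ of these. It remains to show that a block takes expected time at most $(r+2)\omega$.

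Fix a position in the block, and let $i$ be the node there. Let $X_0$ be the set of nodes before the block, let $Z$ be the other members of the block, and put $Y=X_0\cup Z$. Conditionally on $i$ and $Y$, the set $Z$ is a uniform subset of $Y$ of a fixed size at most $|Y|/R$.

For each $V\subseteq Y$, fix an inclusion-minimal $H(V)\subseteq V$ with $\phi_i(H(V))=\phi_i(V)$. By (6), the serial iteration from $i$ at served set $H(V)$ raises the price of every member of $H(V)$. Hence $|H(V)|\le B$.

Call a sequence $z_1,z_2,\ldots$ of distinct nodes of $Y$ a *witness* if each $z_l$ belongs to $H(Y\setminus J)$ for some $J\subseteq\{z_1,\ldots,z_{l-1}\}$. There are at most $B^r2^{r(r-1)/2}$ witnesses of length $r$, and each lies in $Z$ with probability at most $R^{-r}$. So $Z$ contains one with probability at most

$$2^{-r(r+1)/2}\le m^{-2}.$$

Suppose it contains none. Let $W$ be the node set of a longest witness in $Z$, possibly empty, so that $|W|<r$. Given $X_0\subseteq X\subseteq Y$, put $J=W\setminus X$. The set $H(Y\setminus J)$ has no member in $Z\setminus W$, since such a member would extend the witness. Therefore

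$$H(Y\setminus J)\subseteq X\subseteq Y\setminus J.$$

By Lemma 4(a), $\phi_i(X)=\phi_i(Y\setminus J)$, which depends only on $X\cap W$. Thus $\phi_i$ changes at most $r-1$ times during the block, whatever the order of the merges. By Lemma 4(b), node $i$ needs at most $r$ iterations.

The block has at most $m$ nodes, so each unserved node always has a processor. With probability at least $1-1/m$, the block ends within time $r\omega$. In any case it ends within time $2m\omega$, by the interval argument in the proof of Proposition 5. Its expected time is at most $(r+2)\omega$. □

Finally, we show that no rule for choosing start nodes removes the dependence on $T$ or $B$.

**PROPOSITION 8.** *For all integers $1\le h\le K$, there is an assignment problem with $K$ persons that satisfies (ND), has $L=1$ and $T\le h^2/2$, and satisfies the hypothesis of Proposition 7 with $B=h$. On this problem, any run with $m$ processors in which each iteration reads the state at its start and is merged $\omega$ later takes time at least $\omega\max\{K/m,h\}$.*

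*Proof.* Join each of $h$ persons to each of the objects $1,\ldots,h$, with cost $j$ on every arc into object $j$. Give each remaining person a private object at cost zero, and perturb the costs as above. Only searches from the first $h$ persons can reach a served person, and the $l$th of these reaches at most $l-1$. This gives the bounds on $T$ and $B$.

Before perturbation, every path from one of these $h$ persons to object $j$ costs exactly $j$. Every search from them therefore ends at the lowest-numbered unassigned object. If another of these persons is served during the iteration, that object is taken and the iteration is incompatible. Their $h$ compatible iterations thus occupy nonoverlapping time intervals. The bound $\omega K/m$ holds because $K$ iterations are needed. □

For assignment problems, (8) is thus best possible for this method up to logarithmic factors, and the bound of Proposition 7 is best possible up to a factor $2^{O(\sqrt{\log m})}$. We have not proved these time bounds when first searches also read inconsistently. In that case the guarantees are those of Propositions 2–4.
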